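# THE POWER COST OF DISTRIBUTION-FREE CERTIFICATION FOR INTERVALS AND BALLS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An acceptance rule calibrated to a verified task set can exceed its risk budget when measurement errors are not Gaussian. Given $m$ reference residuals, a shared conformal interval restores validity but forfeits the gain from task-specific calibration. We ask how much power at Gaussian errors a distribution-free rule must lose, for a fixed task set and risk level as $m$ grows. For a finite union of intervals, every boundary-calibrated rule with radii of at least one standard error has a randomized conformal counterpart that loses $O(m^{-1}\log^2m)$. For a ball in fixed dimension $d$, we prove upper and lower bounds on the loss in average power that match up to logarithmic factors. Under validity for all iid error laws, the rate is $m^{-1}$ for $d=1$, $m^{-2/3}$ for $d=2$, and $m^{-(d-1)/(2d-3)}$ for $d\ge3$. Under validity for all exchangeable errors, it is $m^{-1}$ for $d=1$ and $m^{-1/2}$ for every $d\ge2$. The scalar result therefore has no multivariate analogue at the same rate, and every conformal rule is polynomially suboptimal among iid-valid rules for a multivariate ball.

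## 1 INTRODUCTION

A rule tuned to Gaussian noise need not rely on Gaussian noise for its validity. A noise model indicates where acceptance is most useful, and it also bounds the probability of a false claim. Reference data can take over the second job. This paper measures the cost of that substitution.

Our starting point is *Calibrating Verified Task Sets with Limited Measurements* (Anonymous, 2027). It calibrates a scalar Gaussian test at the finitely many boundary points of a verified set. With four measurements, its allocated rule reports 44.7% mean acceptance, but its Gaussian calibration reaches 6.20% risk under Laplace errors at a nominal 5%. Its distribution-free control, a shared conformal interval, reports 38.1% acceptance. More residuals cannot close this gap, because the control converges to the shared Gaussian interval. The paper leaves better measurement-robust and multivariate methods as further directions.

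We first show that the scalar gap can be closed. Solving the active boundary equations under an augmented empirical distribution gives exact distribution-free risk control, at a power cost of nearly $1/m$.

We then determine how far this improvement extends. A multivariate ball has a continuum of active boundary constraints, and we find the optimal exponent of the power loss in every fixed dimension (Table 1). The lower bounds cover all rules, including randomized rules and rules designed specifically for Gaussian errors.

**Table 1:** Smallest loss of average Gaussian power for a fixed ball, up to logarithmic factors.

| Validity contract | $d=1$ | $d=2,3$ | $d=4$ | general $d\ge3$ |
|---|---|---|---|---|
| All iid errors | $m^{-1}$ | $m^{-2/3}$ | $m^{-3/5}$ | $m^{-(d-1)/(2d-3)}$ |
| All exchangeable errors | $m^{-1}$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-1/2}$ |

**Scope.** The task is fixed before measurement, and the error law does not depend on the parameter. Risk is controlled exactly and marginally over the reference data. Power is evaluated at one specified Gaussian law, and our rules may abstain under other laws. Constants, including the required minimum $m$, depend on the geometry, dimension, and risk level. We report no experiments and make no numerical claim for the source's 199 residuals.

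## 2 THE REFERENCE-RESIDUAL PROBLEM AND ITS TWO CONTRACTS

Let $S\subset\mathbb R^d$ be a verified set and fix $\delta\in(0,1)$. We observe $Y=\theta+Z_0$ and reference residuals $\mathbf Z=(Z_1,\dots,Z_m)$. A rule is a universally measurable acceptance probability $T(Y,\mathbf Z)\in[0,1]$. Its risk requirement is

$$\sup_{\theta\notin S}\mathbb E\,T(\theta+Z_0,\mathbf Z)\le\delta. \tag{1}$$

The rule is *iid-valid* if (1) holds whenever $Z_0,\dots,Z_m$ are iid. It is *exchangeably valid* if (1) holds for every exchangeable law of these $m+1$ vectors. The second class is contained in the first. It includes every rule justified by a conformal or permutation argument on the residuals.

After whitening, the working error law is $\gamma=N(0,I_d)$, with density $\phi$. For a measure $\mu$ and a function $g$, write

$$\mu g(\theta)=\int g(\theta+z)\,\mu(dz).$$

Let $p_A=\gamma\mathbf 1_A$ and $p_T(\theta)=\mathbb E_\gamma T(\theta+Z_0,\mathbf Z)$. The empirical law of $\mathbf Z$ is $\widehat F$, and $\ell=\log m$. Positive constants $c,C$ may change between lines. They never depend on $m$, $\theta$, or the unknown error law.

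## 3 FINITE BOUNDARIES AND CONFORMAL CALIBRATION

Let $S\subset\mathbb R$ be a finite union of disjoint compact intervals, and let $U$ be the closure of its complement. Call a finite union $A$ of bounded intervals *regular* if

- $p_A\le\delta$ on $U$, and
- $p_A'(b)\ne0$ at every $b\in U$ with $p_A(b)=\delta$.

Every feasible common-radius or allocated rule of Anonymous (2027) with radii at least one is regular. This is immediate if $A$ has length zero. Otherwise, as in the source's boundary argument,

$$p_A''(\theta)=\int_A\big((y-\theta)^2-1\big)\phi(y-\theta)\,dy>0\qquad(\theta\in U).$$

A critical point at height $\delta$ would then be a strict minimum on its component of $U$, contradicting $p_A\le\delta$.

**Theorem 1 (Scalar calibration without Gaussian validity).** *Fix such a set $S$ and a regular $A$. For all sufficiently large $m$, there is an exchangeably valid rule $T$ with*

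$$p_T(\theta)\ge p_A(\theta)-C\,\frac{\log^2m}{m}\qquad\text{for every }\theta\in\mathbb R.$$

**Why it works.** Total positivity shows that $A$ has at least as many endpoints as there are active boundary constraints, and that these endpoints can adjust the constraints independently. We can therefore cancel the sampling error at all active boundaries at once. The adjustments have size about $m^{-1/2}$, but their leading terms have mean zero. Only second-order terms cost power. Appendix B contains the construction and proof.

## 4 SPHERICAL BOUNDARIES AND SHARP EXPONENTS

Now let $S=\{\|\theta\|\le R\}\subset\mathbb R^d$. Choose $A=\{\|y\|\le r\}$ so that $p_A=\delta$ on the boundary of $S$. Among Gaussian-valid rules, $A$ maximizes the source's power criterion, the uniform average over $S$ (Lemma 3). Define

$$\Delta(T)=\frac1{\operatorname{vol}S}\int_S\big(p_A(\theta)-p_T(\theta)\big)\,d\theta .$$

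Let $\Delta_m^{\rm iid}$ and $\Delta_m^{\rm ex}$ be its infima under the two contracts. Put $\alpha_2=2/3$ and $\alpha_d=(d-1)/(2d-3)$ for $d\ge3$.

**Theorem 2 (The cost of distribution-free validity for a ball).** *Fix $d\ge1$, $R>0$, and $\delta\in(0,1)$, and let $m$ be sufficiently large. If $d=1$, then*

$$\frac cm\le\Delta_m^{\rm iid}\le\Delta_m^{\rm ex}\le\frac{C\log^2m}m. \tag{2}$$

*If $d\ge2$, then*

$$\frac c{\sqrt{m\log m}}\le\Delta_m^{\rm ex}\le\frac C{\sqrt m}, \tag{3}$$

$$\frac{c\,m^{-\alpha_d}}{\log^{4/3}m}\le\Delta_m^{\rm iid}\le C\,m^{-\alpha_d}\log^4m. \tag{4}$$

*Each upper bound is attained by a rule whose loss $p_A(\theta)-p_T(\theta)$ obeys that bound for every $\theta$.*

The next two subsections outline the mechanisms. Appendices C–E give the proofs.

### 4.1 What exchangeability costs

Along the boundary sphere, empirical risk is a rough random function, whereas Gaussian risk is analytic. A small change to the acceptance region cannot cancel the high-frequency fluctuations. An exchangeable law can favor exactly those samples whose fluctuation raises the risk at a given boundary point. Protecting against all such laws forces a rule to leave nearly $m^{-1/2}$ of its Gaussian risk budget unused.

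### 4.2 What independence buys, and where it stops

Under iid errors, the rule need only pay for excess risk in expectation. Split that excess into spherical frequencies above and below $k$. A plug-in bound for the high frequencies costs about $(mk)^{-1/2}$.

The low frequencies are bounded by $\varepsilon+Q/\varepsilon$, up to logarithms, where $Q$ is a quadratic functional of the error law that vanishes at $\gamma$. We use an unbiased estimate of $Q$ and retain its negative values. Its Gaussian variance is about $k^{(d-3)_+}/m^2$, and a fluctuating threshold costs power in proportion to its variance. Optimizing $\varepsilon$ gives a total cost of about

$$(mk)^{-1/2}+\big(k^{(d-3)_+}/m^2\big)^{1/3}.$$

Optimizing $k$ gives $m^{-\alpha_d}$.

For the matching lower bound, we perturb the error law at high frequency in a way that favors one unknown boundary point. The reference sample cannot reliably identify that point.

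## 5 RELATED WORK AND LIMITS OF THE CONTRIBUTION

**Task-set calibration.** The certification problem, the reference-residual resource, and the scalar boundary reduction come from Anonymous (2027). Gaussian optimality for an interval or ball is classical equivalence testing; see Romano (2005) for the scalar case. Our contribution is the cost of imposing (1) on these benchmarks. We know of no earlier determination of its exponents.

**Monte Carlo and conformal tests.** Hall & Titterington (1989) study how simulation size affects power. Dufour (2006) obtains validity for composite nulls by maximizing a Monte Carlo p-value. The upper bound in (3) is an instance of that method, and Theorem 1 and (4) improve on its $m^{-1/2}$ guarantee. Zhao (2026) proves dimension-dependent rates for simulation-based critical values under declared smoothness in a nuisance parameter. Here one residual sample serves every parameter, and validity assumes no smoothness. Imputing the missing observation is the full conformal device (Vovk et al., 2005), which Gibbs et al. (2025) use to enforce finitely many coverage constraints.

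**Independence versus exchangeability.** Vovk (2025a) limits the advantage of iid-valid predictors over conformal predictors, and Vovk (2025b) constructs bounded-factor improvements. Our separation concerns a vanishing power deficit and is compatible with those results.

**Proof techniques.** Replacing a nonsmooth functional by an unbiasedly estimable polynomial follows Lepski et al. (1999) and Cai & Low (2011). The mixture second-moment calculation is Ingster's method (Ingster & Suslina, 2003).

## 6 CONCLUSION

With enough reference residuals, the gains from scalar boundary calibration do not require a Gaussian validity assumption. For a ball, the unavoidable loss has a sharp exponent that depends on the dimension and the validity contract. The exact logarithmic factors, practical constants, and rates for other multivariate sets remain open.

## AI USE STATEMENT

An AI system produced this paper, including its proofs. The proofs have not been machine-checked.

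## A STANDARD PROBABILITY BOUNDS

Throughout the appendices, $m$ is sufficiently large. For an iid sample from any law $F$, each of the following holds with probability at least $1-m^{-3}$ (Giné & Nickl, 2016, Chapter 3).

**(P1)** The supremum of $|\widehat F-F|$ over closed balls is at most $\ell/\sqrt m$. Its expectation is also at most $C/\sqrt m$. These are the Vapnik–Chervonenkis bounds.

**(P2)** If $d=1$ and $F=\gamma$, every interval $I$ satisfies
$$|\widehat F(I)-\gamma(I)|\le C\big(\sqrt{\ell\gamma(I)/m}+\ell/m\big).$$
This follows from Bernstein's inequality for intervals whose endpoints are the $i/m$ quantiles, followed by bracketing.

**(P3)** The sample mean of a Hilbert-valued function of norm at most $K$ lies within $CK\sqrt{\ell/m}$ of its expectation.

**(P4)** If $\kappa$ is bounded and symmetric, and $\int\kappa(z,\cdot)\,dF=0$ for all $z$, then
$$\Big|\frac1{m(m-1)}\sum_{i\ne j}\kappa(Z_i,Z_j)\Big|\le C\ell^2\Big(\frac{\|\kappa\|_{L^2(F\otimes F)}}m+\frac{\|\kappa\|_\infty}{m^{3/2}}\Big).$$
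This is a weakened form of the inequality of Giné et al. (2000).

## B PROOF OF THEOREM 1

### B.1 Construction and validity

We may assume that $A$ consists of separated intervals of positive length. Let $P=\{b\in U:p_A(b)=\delta\}$. By regularity, $P$ contains only endpoints of $U$, and $p_A$ has strictly negative slope from each of them into $U$. Outside any fixed neighborhood of $P$, the supremum of $p_A$ on $U$ is below $\delta$.

The Gaussian kernel is strictly totally positive (Karlin, 1968). In particular, Gaussian convolution does not increase the number of sign changes, and a square matrix $(\phi(y_j-b_i))$ with distinct $y_j$ and distinct $b_i$ is invertible.

Each $b\in P$ is a sign change of $p_A-\delta=\gamma(\mathbf 1_A-\delta)$. Hence $A$ has at least $n=|P|$ endpoints. Choose $n$ of them, $y_1,\dots,y_n$. The matrix $M_0=(\phi(y_j-b))_{b\in P,\,j\le n}$ is invertible. If $n=0$, omit the matrices and corrections below.

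Put $h=\ell/\sqrt m$. Let $\psi$ be $\mathbf 1_A$ convolved with the uniform law on $[-h,h]$, so that $|\gamma\psi-p_A|\le Ch^2$. Let

$$\chi_j(y)=h^{-1}\big(1-|y-y_j|/h\big)_+.$$

Then $\psi+\sum_jx_j\chi_j$ takes values in $[0,1]$ whenever $\max_j|x_j|\le h/2$. For a probability measure $\mu$, define

$$M(\mu)=(\mu\chi_j(b))_{b,j},\qquad v(\mu)=(\delta-h^2-\mu\psi(b))_b,\qquad x(\mu)=M(\mu)^{-1}v(\mu).$$

Set $\psi_\mu=\psi+\sum_jx_j(\mu)\chi_j$. Replace $\psi_\mu$ by zero unless the inverse exists, $\max_j|x_j(\mu)|\le h/2$, and $\mu\psi_\mu\le\delta$ on $U$.

Let $\mu_z$ be the empirical law of $(z,Z_1,\dots,Z_m)$, and set

$$T(y,\mathbf Z)=\inf_{z\in\mathbb R}\psi_{\mu_z}(y).$$

This infimum of a jointly Borel function is universally measurable. The measure $\mu=\mu_{Z_0}$ is symmetric in all $m+1$ errors. For $\theta\in U$, exchangeability therefore gives

$$\mathbb E\,T(\theta+Z_0,\mathbf Z)\le\mathbb E\,\psi_\mu(\theta+Z_0)=\mathbb E\,\mu\psi_\mu(\theta)\le\delta.$$

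### B.2 The checks pass under Gaussian errors

Work on the event $\mathcal G$ of (P2). After enlarging $C$, its inequality holds for $\widehat F$ and for every $\mu_z$. Uniformly over these measures,

$$\|M(\mu)-M_0\|\le C\big(h+\sqrt{\ell/(mh)}\big)=o(1),\qquad \|v(\mu)\|\le C\sqrt{\ell/m}=o(h).$$

Thus the inverses are bounded and $\|x(\mu)\|=o(h)$.

The candidate $g=\psi+\sum_jx_j(\mu)\chi_j$ has total variation at most $C$, and $\|g-\mathbf 1_A\|_1\le Ch$. Hence $\gamma g-p_A$ and its derivative are uniformly $O(h)$. By construction, $\mu g(b)=\delta-h^2$ for $b\in P$.

Write $g$ as a signed mixture of half-line indicators and apply (P2). If $\theta\in U$ is at distance $t$ from $b\in P$, with $t$ below a small fixed constant, then

$$\mu g(\theta)\le\delta-h^2-ct+C\big(\sqrt{\ell t/m}+\ell/m\big)\le\delta-h^2+C\ell/m\le\delta.$$

On the rest of $U$, we have $\mu g=p_A+o(1)<\delta$ uniformly. All three checks pass.

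### B.3 Power

Passing from $\widehat F$ to $\mu_z$ changes $M$ by $O(1/(mh))$ and $v$ by $O(1/m)$. On $\mathcal G$ we have $\|v\|\le h$, so $x$ changes by $O(1/m)$, uniformly in $z$. Since $0\le\gamma\chi_j\le1$,

$$p_T(\theta)\ge p_A(\theta)-Ch^2-C\big\|\mathbb E[x(\widehat F)\mathbf 1_{\mathcal G}]\big\|. \tag{5}$$

Put $\bar M=M(\gamma)$, $W=M(\widehat F)-\bar M$, and $v=v(\widehat F)$. On $\mathcal G$,

$$x(\widehat F)=\bar M^{-1}v-\bar M^{-1}W\bar M^{-1}v+O(h\|W\|^2).$$

We have $\mathbb Ev=O(h^2)$, $\mathbb E\|W\|^2\le C/(mh)$, and

$$\mathbb E[W_{bj}v_{b'}]=-m^{-1}\operatorname{Cov}\big(\chi_j(b+Z_1),\psi(b'+Z_1)\big)=O(1/m).$$

The bounds $\|W\|\le C/h$ and $\|v\|\le C$ always hold. Restricting the first two terms of the expansion to $\mathcal G$ therefore changes their expectations by $O(m^{-3}/h)$. The last term in (5) is thus $O(h^2)$. ∎

## C PRELIMINARIES FOR BALLS

Let $\sigma$ be the uniform probability measure on the unit sphere. Expectations without a subscript are Gaussian. If the errors have a joint Lebesgue density, the expectation in (1) is continuous in $\theta$. For such laws, (1) also holds at every boundary point $R\omega$.

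### C.1 Nearly optimal rules are close to the Gaussian rule

Put $\zeta(t)=\int e^{t\omega_1}d\sigma\ge1$, and define

$$f(y)=\int\phi(y-R\omega)\,d\sigma,\qquad \pi_y(\omega)=\frac{\phi(y-R\omega)}{f(y)}=\frac{e^{Ry\cdot\omega}}{\zeta(R\|y\|)},\qquad w(y)=\min\{1,|\|y\|-r|\}.$$

For a rule $T$, write $\Delta=\Delta(T)$ and $J=T-\mathbf 1_A$, and set

$$a=\delta-\int p_T(R\omega)\,d\sigma,\qquad x_\omega=\int|J(y,\mathbf Z)|\,\phi(y-R\omega)\,dy.$$

**Lemma 3.** *If $T$ satisfies (1) under Gaussian errors, then*

$$0\le a\le C\Delta,\qquad \mathbb E\int|J|\,wf\,dy\le C\Delta,\qquad \int\mathbb Ex_\omega^2\,d\sigma\le C\Delta.$$

*Proof.* Let $q$ be the density of $Y$ when $\theta$ is uniform on $S$. At $\|y\|=\rho$, the ratio $q/f$ is a positive mixture of the functions $\zeta(t\rho)/\zeta(R\rho)$ with $0<t<R$. Since $\zeta'/\zeta$ is positive and increasing on $(0,\infty)$, this ratio has strictly negative derivative for $\rho>0$.

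Let $\lambda>0$ be its value at $r$. Then $|q-\lambda f|\ge cwf$, and

$$\Delta=\lambda a+\mathbb E\int|J|\,|q-\lambda f|\,dy.$$

Validity gives $a\ge0$, which proves the first two claims.

For every $t>0$, splitting at $w=t$ gives $x_\omega\le Ct+t^{-1}\int|J|w\,\phi(y-R\omega)\,dy$. Optimizing $t$ yields $x_\omega^2\le C\int|J|w\,\phi(y-R\omega)\,dy$. Averaging proves the third claim. ∎

### C.2 The spectrum along the boundary

Assume $d\ge2$. We use standard spherical harmonic facts (Dai & Xu, 2013, Chapters 1–2). Let $\Pi_j$ project onto harmonics of degree $j$, a space of dimension $N_j\asymp(j+1)^{d-2}$. Then $\|\Pi_jg\|_\infty\le\sqrt{N_j}\,\|\Pi_jg\|_2$.

Let $g$ be an average of indicators of balls centered at zero, and put $X_z(\theta)=g(\theta+z)-\gamma g(\theta)$.

**Lemma 4.** *Uniformly in $g$ and $z$, we have $\|\Pi_j[X_z(R\,\cdot)]\|_2\le C/(j+1)$.*

*Proof.* It suffices to treat $j\ge1$ and the indicator of a cap $\{\omega_1\ge t\}$. Let $\varpi(s)\propto(1-s^2)^{(d-3)/2}$ be the density of $\omega_1$, let $P_j$ be its orthonormal polynomials, and put $\nu_j=j(j+d-2)$. The Gegenbauer equation $((1-s^2)\varpi P_j')'=-\nu_j\varpi P_j$ shows that the required norm equals

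$$\Big|\int_t^1P_j\varpi\Big|=\frac{(1-t^2)\varpi(t)|P_j'(t)|}{\nu_j}.$$

The polynomials $P_j'/\sqrt{\nu_j}$ are orthonormal for $(1-s^2)\varpi$. For a weight $(1-s^2)^u$ with $u\ge-1/2$, the orthonormal polynomials satisfy $(1-s^2)^{u+1/2}p_n(s)^2\le C_u$ (Nevai et al., 1994). Taking $u=(d-1)/2$ bounds the display by $C(1-t^2)^{(d-2)/4}\nu_j^{-1/2}\le C/j$. ∎

For $Z\sim\gamma$, the field $X_Z(R\,\cdot)$ is centered, isotropic, and mean-square continuous. Put

$$e_j=\mathbb E\|\Pi_j[X_Z(R\,\cdot)]\|_2^2\le C(j+1)^{-2}. \tag{6}$$

The covariance operator of the field acts on degree $j$ as multiplication by $e_j/N_j$. Its covariance function is $\sum_je_jG_j(\omega\cdot\omega')$, where $G_j=P_j/P_j(1)$.

### C.3 A high-frequency perturbation

Fix a smooth $\beta:[0,\infty)\to[0,1]$ equal to one on $[0,1]$ and zero on $[2,\infty)$. For an integer $k\ge1$, set

$$B=I-\sum_j\beta(j/k)\Pi_j.$$

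This operator commutes with rotations, is a self-adjoint contraction on $L^2(\sigma)$, and annihilates polynomials of degree at most $k$. It also satisfies $\|Bg\|_\infty\le C_B\|g\|_\infty$ uniformly in $k$ (Dai & Xu, 2013, Section 2.6). Define

$$g_\omega(z)=B[\mathbf 1_A(R\,\cdot+z)](\omega),\qquad \Gamma(\omega,\omega')=\mathbb E\,g_\omega(Z)g_{\omega'}(Z),\qquad \tau^2=\Gamma(\omega,\omega).$$

Then $|g_\omega|\le C_B$ and $\mathbb Eg_\omega(Z)=0$. By isotropy, $\tau$ does not depend on $\omega$.

**Lemma 5.** *We have*

$$\tau^2\asymp1/k,\qquad \mathbb E[g_\omega(Z)\mathbf 1_A(R\omega+Z)]\ge\tau^2,\qquad \iint\Gamma^2\,d\sigma\,d\sigma\le Ck^{-d-1}.$$

*If $k\ge\ell$, then also $\|B\pi_y\|_\infty\le Cm^{-3}e^{C\|y\|}$.*

*Proof.* Take $g=\mathbf 1_A$ in (6), and put $b_j=1-\beta(j/k)$. The three displayed quantities are $\sum b_j^2e_j$, $\sum b_je_j$, and $\sum b_j^4e_j^2/N_j$. This gives every displayed claim except $\tau^2\ge c/k$.

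If $\omega,\omega'$ are at angle $t\le1$, the balls $A-R\omega$ and $A-R\omega'$ have symmetric difference of Gaussian measure at least $ct$. Also $|G_j|\le1$, so Bernstein's inequality for trigonometric polynomials gives $1-G_j(\cos t)\le j^2t^2/2$. Therefore

$$ct\le2\sum_je_j\big(1-G_j(\cos t)\big)\le Ckt^2+4\sum_{j\ge2k}e_j.$$

Choosing $t$ to be a small constant times $1/k$ gives $\tau^2\ge\sum_{j\ge2k}e_j\ge c/k$.

Finally, the degree-$k$ Taylor polynomial of $e^{Ry\cdot\omega}$ has error at most

$$\sum_{j>k}\frac{(R\|y\|)^j}{j!}\le e^{-3k}\exp(e^3R\|y\|).$$

Since $B$ annihilates that polynomial and $\zeta\ge1$, the last claim follows. ∎

## D LOWER BOUNDS IN THEOREM 2

Write $T_\omega=T(R\omega+Z_0,\mathbf Z)$ and $J_\omega=J(R\omega+Z_0,\mathbf Z)$. The operator $B$ acts on the variable $\omega$.

### D.1 Exchangeable errors, $d\ge2$

Take $k=\lceil\ell\rceil$ and $N=m+1$, and put

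$$V_\omega=\frac1{\tau\sqrt N}\sum_{i=1}^mg_\omega(Z_i),\qquad s_\omega=\sin\Big(V_\omega+\frac{g_\omega(Z_0)}{\tau\sqrt N}\Big).$$

The variable $s_\omega$ is symmetric in all $N$ errors, and its mean does not depend on $\omega$. For each $\omega$, the function $1+(Bs)_\omega/C_B$ is therefore the density of an exchangeable law with respect to $\gamma^{\otimes N}$.

Apply (1) to this law at $R\omega$, average over $\omega$, and use self-adjointness:

$$C_B\,a\ge\int\mathbb E[(BT)_\omega s_\omega]\,d\sigma. \tag{7}$$

Now expand

$$s_\omega=\sin V_\omega+\cos V_\omega\,\frac{g_\omega(Z_0)}{\tau\sqrt N}+O\Big(\frac{g_\omega(Z_0)^2}{\tau^2N}\Big).$$

The remainder contributes $O(1/N)$ to (7), because $|BT|\le C_B$. The first term contributes $O(m^{-3})$, because Lemma 5 gives

$$\mathbb E[(BT)_\omega\mid\mathbf Z]=\int T(y,\mathbf Z)\,B\pi_y(\omega)f(y)\,dy=O(m^{-3}).$$

In the middle term, write $(BT)_\omega=g_\omega(Z_0)+(BJ)_\omega$. We have $\mathbb E\cos V_\omega\ge1-\mathbb EV_\omega^2/2\ge1/2$, and $V_\omega$ is independent of $Z_0$. The first summand thus contributes at least $\tau/(2\sqrt N)$. For the second, Lemma 3 gives

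$$\int\mathbb E(BJ)_\omega^2\,d\sigma\le\int\mathbb EJ_\omega^2\,d\sigma\le\int\mathbb Ex_\omega\,d\sigma\le C\sqrt\Delta.$$

Cauchy–Schwarz and $a\le C\Delta$ now yield

$$C\Delta\ge\frac{\tau/2-C\Delta^{1/4}}{\sqrt N}-\frac CN.$$

If $\Delta>m^{-1/2}$, the claimed bound already holds. Otherwise $\Delta^{1/4}=o(\tau)$, since $\tau\asymp\ell^{-1/2}$, and so $\Delta\ge c(m\ell)^{-1/2}$. ∎

### D.2 Iid errors, $d\ge2$

Let $k\ge\ell$ and $0<\eta=o(1)$ satisfy $m\eta^2\le k$. Consider the probability laws $F_\omega=(1+\eta g_\omega)\gamma$. Their reference likelihood ratios are $L_\omega=\prod_{i=1}^m(1+\eta g_\omega(Z_i))$. Since $m\eta^2|\Gamma|\le C$,

$$\mathbb EL_\omega L_{\omega'}=(1+\eta^2\Gamma)^m\le1+m\eta^2\Gamma+Cm^2\eta^4\Gamma^2. \tag{8}$$

In particular, $\mathbb EL_\omega^2\le C$.

Apply (1) to $(R\omega,F_\omega)$ and average over $\omega$:

$$\delta\ge\int\mathbb E\big[T_\omega(1+\eta g_\omega(Z_0))L_\omega\big]\,d\sigma.$$

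Substitute $T=\mathbf 1_A+J$, and put $\Lambda_y=\int(L_\omega-1)\pi_y(\omega)\,d\sigma$. Lemma 5 gives

$$\eta\tau^2\le a+C\eta\int\mathbb E[x_\omega L_\omega]\,d\sigma+\mathbb E\int|J|\,|\Lambda_y|\,f\,dy. \tag{9}$$

By Lemma 3 and Cauchy–Schwarz, the first two terms total at most $C(\Delta+\eta\sqrt\Delta)$.

For the third term, self-adjointness gives $|\int g_\omega(z)\pi_y(\omega)\,d\sigma|\le\|B\pi_y\|_\infty$. Also $\pi_y\le e^{R\|y\|}$. Integrating (8) against $\pi_y(\omega)\pi_y(\omega')$ and using Lemma 5, we obtain

$$\mathbb E\Lambda_y^2\le Ce^{C\|y\|}v^2,\qquad v^2=m^{-5}+m^2\eta^4k^{-d-1}.$$

The region $w\le1/m$ contributes at most $Cv/m$ to (9). By Cauchy–Schwarz and $J^2\le|J|$, its complement contributes at most

$$\Big(\mathbb E\int|J|wf\Big)^{1/2}\Big(\int_{w>1/m}\frac{\mathbb E\Lambda_y^2}{w}\,f\Big)^{1/2}\le Cv\sqrt{\ell\Delta}.$$

Writing $\rho=\eta/k$, we have shown

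$$\rho\le C\big(\Delta+\eta\sqrt\Delta+v\sqrt{\ell\Delta}+v/m\big). \tag{10}$$

Choose the parameters as follows.

| Dimension | $k$ | $\eta$ | Order of $\rho$ |
|---|---|---|---|
| $d=2$ | $\lceil\ell\rceil$ | $(k/m)^{2/3}$ | $m^{-2/3}\ell^{-1/3}$ |
| $d\ge3$ | $\lceil m^{1/(2d-3)}\rceil$ | $(k/m)^{1/2}$ | $m^{-(d-1)/(2d-3)}$ |

In both rows, $m\eta^2\le k$, $\eta^2\le C\rho$, and $v^2\asymp\rho$. Hence $v/m=o(\rho)$, and (10) becomes $\rho\le C(\Delta+\sqrt{\rho\ell\Delta})$. This implies $\Delta\ge c\rho/\ell$, which proves the lower bound in (4). ∎

### D.3 Iid errors, $d=1$

For $\omega=\pm1$, use the same laws $F_\omega$ with $g_\omega(z)=\mathbf 1_A(R\omega+z)-\delta$ and $\eta=m^{-1/2}$. Then $\mathbb EL_\omega^2\le e$, and the rule $A$ has risk $\delta+\eta\delta(1-\delta)$ at $(R\omega,F_\omega)$. Validity of $T$ and Lemma 3 give

$$\eta\delta(1-\delta)\le2\int\mathbb E[x_\omega L_\omega]\,d\sigma\le C\sqrt\Delta.$$

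Thus $\Delta\ge c/m$. ∎

## E UPPER BOUNDS IN THEOREM 2

At any positive argument, the noncentral chi-square distribution function has strictly negative derivative in its noncentrality. Consequently,

$$p_A(\theta)\le\delta-c\min\{1,\|\theta\|-R\}\qquad(\|\theta\|\ge R). \tag{11}$$

For $d=1$, the region $A$ is therefore regular, and Theorem 1 completes (2). Assume $d\ge2$ from now on. Let $D(F)$ be the supremum of $|F-\gamma|$ over closed balls.

### E.1 Exchangeable errors

Let $n=\lfloor\delta(m+1)\rfloor$. Let $\widehat r$ be the infimum, over $\|\theta\|\ge R$, of the $n$th smallest of $\|\theta+Z_1\|,\dots,\|\theta+Z_m\|$. Accept when $\|Y\|<\widehat r$. At each unsafe $\theta$, rank symmetry bounds the risk by $n/(m+1)\le\delta$.

For $0\le t\le r$ and $\|\theta\|\ge R$, the Gaussian probability of $\|\theta+Z\|\le t$ is at most $\delta-c(r-t)$. Hence $\widehat r\ge r-C(D(\widehat F)+1/m)$. By (P1), the power loss is at most $C/\sqrt m$, uniformly in $\theta$. ∎

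### E.2 Iid errors: construction

Set

$$\varepsilon=m^{-\alpha_d},\qquad k=\lceil1/(m\varepsilon^2)\rceil,\qquad h=\ell^2\sqrt\varepsilon.$$

Then $m^{-2/3}\le\varepsilon\le m^{-1/2}$ and $k\le2m^{1/3}$.

Let $\psi(y)$ be the average of $\mathbf 1\{\|y\|\le t\}$ over $t\in[r-h,r+h]$, and put $\chi=\min\{\psi,1-\psi\}$. Both are signed mixtures of ball indicators of total mass one in absolute value, so $|(F-\gamma)\psi|$ and $|(F-\gamma)\chi|$ are at most $D(F)$. Integration in polar coordinates gives constants $C_0,c_0>0$ with

$$|\gamma\psi-p_A|\le C_0h^2,\qquad \gamma\chi\le Ch,\qquad \gamma\chi(\theta)\ge2c_0h\ \text{ for }\|\theta\|\le R+1. \tag{12}$$

Use $X_z$ and $e_j$ from Appendix C.2 with $g=\psi$. Let $\mathcal C=\{R\le\|\theta\|\le R+1/k\}$, and define

$$\Psi(z)=\sum_{j\le k}\sqrt{(j+1)N_j}\;\Pi_j[X_z(R\,\cdot)],\qquad \xi_z(\theta)=X_z(\theta)-\sum_{j\le k}\Pi_j[X_z(R\,\cdot)](\theta/\|\theta\|),$$

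$$Q(F)=\Big\|\int\Psi\,dF\Big\|_2^2,\qquad H(F)=\sup_{\theta\in\mathcal C}\Big|\int\xi_z(\theta)\,F(dz)\Big|.$$

Cauchy–Schwarz and $\sum_{j\le k}(j+1)^{-1}\le\ell$ show that, for every $F$,

$$\Big|(F-\gamma)\psi(\theta)-\int\xi_z(\theta)\,F(dz)\Big|\le\sqrt{\ell Q(F)}\qquad(\theta\in\mathcal C). \tag{13}$$

Let $\kappa(z,z')=\langle\Psi(z),\Psi(z')\rangle$. Under $\gamma$, the vector $\Psi(Z)$ is centered, and its covariance acts on degree $j\le k$ as $(j+1)e_j$. Lemma 4 and (6) give

$$\sup_z\|\Psi(z)\|_2^2\le C\sum_{j\le k}(j+1)^{d-3}\le C\ell m\varepsilon, \tag{14}$$

$$\|\kappa\|_{L^2(\gamma\otimes\gamma)}^2=\sum_{j\le k}N_j(j+1)^2e_j^2\le C\sum_{j\le k}(j+1)^{d-4}\le C\ell m^2\varepsilon^3. \tag{15}$$

For $d\ge3$, the last steps use $k^{d-2}\asymp m\varepsilon$ and $k^{d-3}\asymp m^2\varepsilon^3$. For $d=2$, the sums are $O(\ell)$ and $O(1)$, while $m\varepsilon\ge1=m^2\varepsilon^3$.

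Define

$$\widehat Q=\frac1{m(m-1)}\sum_{i\ne j}\kappa(Z_i,Z_j),\qquad \widehat t=(C_0+2)h^2+H(\widehat F)+\frac{\widehat Q}{\ell^3\varepsilon},$$

$$\mathcal G=\big\{|\widehat t|\le c_0h,\ \ D(\widehat F)\le\ell/\sqrt m,\ \ Q(\widehat F)\le\ell^{5/2}\varepsilon\big\}.$$

The rule is

$$T(y,\mathbf Z)=\mathbf 1_{\mathcal G}\Big(\psi(y)-\frac{\widehat t}{c_0h}\,\chi(y)\Big)\in[0,1].$$

By (13) and (14), $|\widehat t|\le m$ for every sample.

### E.3 Validity for every iid law

Fix $F$. By (P1), (P3), and (14), outside an event of probability $2m^{-3}$,

$$|D(\widehat F)-D(F)|\le\ell/\sqrt m,\qquad \big|Q(\widehat F)^{1/2}-Q(F)^{1/2}\big|\le C\ell\sqrt\varepsilon\le\ell^{5/4}\sqrt\varepsilon. \tag{16}$$

If $D(F)>2\ell/\sqrt m$ or $Q(F)>4\ell^{5/2}\varepsilon$, then $\mathbb P_F(\mathcal G)\le2m^{-3}\le\delta$, and (1) holds. Assume that neither inequality holds.

We have $\widehat Q\le2Q(\widehat F)$, and (13) gives $H(\widehat F)\le D(\widehat F)+(\ell Q(\widehat F))^{1/2}$. On the event (16), it follows that $\widehat t\le C\ell^{-1/2}$.

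Next, $\mathbb E_F\widehat Q=Q(F)$, and Jensen's inequality gives $\mathbb E_FH(\widehat F)\ge H(F)$. Since $h^2+Q/(\ell^3\varepsilon)\ge\sqrt{\ell Q}$ for all $Q\ge0$,

$$\mathbb E_F\widehat t\ge(C_0+1)h^2+H(F)+\sqrt{\ell Q(F)}>0. \tag{17}$$

Fix an unsafe $\theta$, and put

$$u=\max\{F\psi(\theta),\delta/2\},\qquad b=\frac{F\chi(\theta)}{c_0h}.$$

Because $D(F)=o(h)$, (12) gives $0\le b\le C$, and $b\ge1$ when $\theta\in\mathcal C$. The risk conditional on $\mathbf Z$ is at most $(u-b\widehat t)_+$. On the event (16), $u-b\widehat t$ is positive. Using $|\widehat t|\le m$ on the complement,

$$\mathbb E_FT(\theta+Z_0,\mathbf Z)\le u-b\,\mathbb E_F\widehat t+Cm^{-2}. \tag{18}$$

If $\theta\in\mathcal C$, then (12), (13), and (17) give $u\le\delta-h^2+\mathbb E_F\widehat t$. So (18) is at most $\delta-h^2+Cm^{-2}\le\delta$.

If $\|\theta\|>R+1/k$, then (11) gives

$$F\psi(\theta)\le\delta-c/k+C_0h^2+2\ell/\sqrt m\le\delta-c/(2k).$$

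Since $b\,\mathbb E_F\widehat t\ge0$, (18) is again at most $\delta$. The rule is iid-valid.

### E.4 Gaussian power

Let $F=\gamma$. Then $\mathbb E\widehat Q=0$. By (P4), (14), and (15), we have $|\widehat Q|\le C\ell^3\varepsilon^{3/2}$ with probability at least $1-m^{-3}$.

To bound $H(\widehat F)$, fix $\theta\in\mathcal C$ and put $\omega=\theta/\|\theta\|$. The centered variable $\xi_Z(\theta)$ is the sum of two terms.

- The first is $X_Z(\theta)-X_Z(R\omega)$. Its variance is at most $C/k$, because moving a ball of bounded radius by at most $1/k$ changes it on a set of volume $O(1/k)$.
- The second is the part of $X_Z(R\,\cdot)$ above degree $k$, evaluated at $\omega$. By isotropy, its variance is $\sum_{j>k}e_j\le C/k$.

Applying (13) and (14) to a point mass gives $|\xi_z(\theta)|\le C\ell\sqrt{m\varepsilon}$. The functions $\xi_z$ are Lipschitz on $\mathcal C$ with a common constant polynomial in $m$. Bernstein's inequality on a net of polynomial size therefore gives, with probability at least $1-m^{-3}$,

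$$H(\widehat F)\le C\Big(\sqrt{\frac\ell{km}}+\ell^2\sqrt{\frac\varepsilon m}\Big)\le C\ell\varepsilon.$$

These bounds imply $|\widehat t|\le C(h^2+\sqrt\varepsilon)=o(h)$ with probability $1-O(m^{-3})$. Together with (16), they give $\mathbb P(\mathcal G^c)=O(m^{-3})$. Since $\mathbb E\widehat Q=0$, they also give $\mathbb E\widehat t\le Ch^2$. Hence, uniformly in $\theta$,

$$p_T(\theta)=\gamma\psi(\theta)-\frac{\gamma\chi(\theta)}{c_0h}\,\mathbb E\widehat t+O(m^{-2})\ge p_A(\theta)-Ch^2.$$

As $h^2=m^{-\alpha_d}\log^4m$, this proves the upper bound in (4) and completes Theorem 2. ∎
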